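# A Short Proof for Fully Dynamic Consistent Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, Hjuler, Parotsidis, Saulpic and Schwiegelshohn [NeurIPS'19] showed that a constant-factor solution to facility location can be maintained under insertions and deletions of points, with $O(n\log n)$ update time and constant amortized recourse. Their algorithm is randomized and periodically rebuilds its solution.

We prove their theorem with an algorithm that never rebuilds: it makes at most eight local search moves after each update. The analysis is a single invariant, and uses only the triangle inequality and balanced search trees. The algorithm is deterministic, its time bound holds in the worst case, and its approximation ratio is 16.

## 1 Introduction

Facility location is a basic model of clustering. Given a set $X$ of points in a metric space and an opening cost $f>0$, we seek a set of centers $S\subseteq X$ minimizing

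$$C(X,S):=\sum_{x\in X}d(x,S)+f\cdot|S|.$$

When points arrive and leave, the solution should remain cheap, be quick to update, and change little. The number of centers added and removed is called the *recourse*. The main theorem of Cohen-Addad et al. [6, Theorem 2.1] meets all three goals.

Their proof has several layers. It starts from Meyerson's algorithm and its random-order analysis [14], and boosts the success probability by repetition. It then shows that a solution survives for a period proportional to its cost. These periods are random, so the guarantee at a fixed time needs a union bound over nearby periods. Finally, a separate argument obtains the per-update time bound by truncating the rebuilds, running them in the background, and showing that they do not overlap.

### 1.1 Our Contribution

We prove the same theorem, with every probability replaced by 1, and with none of these layers. We keep a potential $\Phi$ that bounds the cost up to a factor 2, and compare it with a lower bound $\mathrm{opt}$ on the optimum. Two facts suffice:

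- An update raises $\Phi-8\,\mathrm{opt}$ by at most $8f$.
- While $\Phi-8\,\mathrm{opt}$ is positive, some opening or closing move lowers it by at least $f$.

Eight moves per update therefore keep $\Phi\le 8\,\mathrm{opt}$ at all times.

The first fact fails for the true cost, since deleting a center can make many points pay more at once. We avoid this by treating each center as a ball that grows when its center is deleted, in such a way that no remaining point's charge changes.

### 1.2 Related Work

**Dynamic Facility Location.** The closest work is [6]. We borrow two of its ideas: opening a center at each inserted point, and replacing a deleted center by a nearby survivor at the loss of a factor 2. Guo et al. [9] use local search for insertion-only streams, with logarithmic amortized recourse. Bhattacharya, Lattanzi and Parotsidis [5] handle deletions and non-uniform costs with logarithmic amortized recourse, using a hierarchy of levels and a token argument. Bhattacharya et al. [4] obtain constant amortized recourse and sublinear amortized time from nearest neighbor oracles.

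For dynamic $k$-median, [3] and [7] allow centers at absent points and compare with the corresponding optimum, as we do. They return to present points by a separate projection procedure, whose role is played here by the growing balls.

**Local Search.** The static part of our argument (Lemma 2.3) adapts known ideas, and we prove it in full. Local search for facility location was analyzed in [11, 1]. We bound the number of centers by the projection argument of [10]; see [8] for its use with uniform costs and no swaps. Our opening test compares a point's charge with its Mettu–Plaxton radius [12]. The resulting bound is akin to the estimate for the sum of these radii in [2] and to [9, Lemma 10]. The radii are maintained with search structures in [3].

To our knowledge, the growing balls and the resulting proof with a constant number of moves per update are new.

### 1.3 Preliminaries

We use the model of [6, Section 1.3]. All points belong to a finite metric space $(U,d)$, and any distance in $U$ can be read in constant time. We use this access for deleted points too. Starting from $X^0=\emptyset$, each of $n$ updates inserts or deletes one point. We write $X^t$ for the set present at time $t$, $OPT^t$ for an optimal solution on it, and $n^*:=\max(2,\max_t|X^t|)$. Let $z^+:=\max(z,0)$; a minimum over an empty set is $\infty$.

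**Roadmap.** Section 2 contains the entire proof. We do not revisit the extension to $k$-median and $k$-means in [6].

## 2 Dynamic Facility Location

We prove the following deterministic form of [6, Theorem 2.1].

**Theorem 2.1.** *There is a deterministic algorithm that maintains centers $S^t\subseteq X^t$ under insertions and deletions of points, such that:*

- *every update takes time $O(n^*\log n^*)$;*
- *$C(X^t,S^t)\le 16\cdot C(X^t,OPT^t)$ at every time $t$;*
- *$\sum_{t=1}^{n}|S^{t-1}\triangle S^{t}|\le 19n$.*

Our lower bound on the optimum allows centers anywhere in $U$: let $\mathrm{opt}(X):=\min_{O\subseteq U}C(X,O)$. Any solution for $X\cup\{x\}$ also serves $X$, and any solution for $X$ extends to $X\cup\{x\}$ by opening $x$. Hence

$$\mathrm{opt}(X)\le \mathrm{opt}(X\cup\{x\})\le \mathrm{opt}(X)+f. \tag{1}$$

**The algorithm.** Let $X$ be the current point set. We keep a list $B$ of *balls*, initially empty. A ball $b$ has an *anchor* $a_b\in U$, a *radius* $r_b\ge0$, and a *host* $h_b\in X$ with $d(h_b,a_b)\le r_b$. Different balls may share a host. The solution $S$ is the set of hosts. To *create a ball at $x$* is to add a ball with anchor $x$, host $x$ and radius $0$.

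For $u\in U$, define its cost $d_b(u)$ at a ball $b$, its *price* $p(u)$, and the potential:

$$d_b(u):=\max\{d(u,a_b),\,r_b\},\qquad p(u):=\min_{b\in B}d_b(u),\qquad \Phi:=2f|B|+\sum_{x\in X}p(x).$$

By the triangle inequality, each $d_b$ is 1-Lipschitz, and therefore so is $p$. Also $d(x,h_b)\le d(x,a_b)+r_b\le 2d_b(x)$, which gives

$$C(X,S)\le 2\Phi. \tag{2}$$

There are two kinds of *moves*.

- **Open.** If a point $x\in X$ satisfies $\sum_{y\in X}\big(p(x)-2d(x,y)\big)^+\ge 3f$, create a ball at $x$.
- **Close.** If removing a ball raises $\sum_{x\in X}p(x)$ by at most $f$, remove it.

After changing $X$, the algorithm processes the update in two steps.

> **Step 1.** If $x$ was inserted, create a ball at $x$. If $x$ was deleted, then for each ball $b$ hosted by $x$, pick $h\in X$ minimizing $d_b(h)$, and set $h_b\leftarrow h$ and $r_b\leftarrow d_b(h)$. If $X$ became empty, remove all balls instead.
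>
> **Step 2.** Make available moves, in any order, until eight have been made or none is available.

A new host lies in its ball, because $d(h,a_b)\le d_b(h)$. While $X$ is nonempty, the last ball is never closed, since that would make the prices infinite. Thus $B$ is empty exactly when $X$ is.

**Absorbing an update.** We first bound the effect of Step 1.

**Lemma 2.2.** *Changing a host in Step 1 leaves $d_b(y)$ unchanged for all $y\in X$. An update together with Step 1 raises $\Phi-8\,\mathrm{opt}(X)$ by at most $8f$.*

*Proof.* Let $h$ be the new host of $b$. In terms of the old values, $r_b\le d_b(h)\le d_b(y)$ for every $y\in X$. So the new radius lies between $r_b$ and $\max\{d(y,a_b),r_b\}$, and this maximum does not change.

It follows that a deletion does not raise $\Phi$. By (1), it lowers $\mathrm{opt}$ by at most $f$. An insertion raises $\Phi$ by at most $2f$, since the new point has price $0$ and no other price grows. By (1), it does not lower $\mathrm{opt}$. $\square$

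**Repairing the solution.** The next lemma concerns a fixed set $X$.

**Lemma 2.3.** *Every move lowers $\Phi$ by at least $f$. If no move is available, then $\Phi\le 8\,\mathrm{opt}(X)$.*

*Proof.* Closing a ball saves $2f$ and costs at most $f$. Opening a ball at $x$ costs $2f$ and lowers the price of each $y\in X$ by

$$\big(p(y)-d(x,y)\big)^+\ge\big(p(x)-2d(x,y)\big)^+,$$

since $p$ is 1-Lipschitz. These savings total at least $3f$.

Now suppose that no move is available. We may assume $X\ne\emptyset$, as otherwise $\Phi=0$. Let $O$ attain $\mathrm{opt}(X)=f|O|+D$, where $D=\sum_{x\in X}d(x,O)$. Partition $X$ into clusters by assigning each point to a nearest center of $O$.

*The prices are small.* Let $A$ be a nonempty cluster with center $o$, and let $D_A=\sum_{y\in A}d(y,o)$. Each $x\in A$ fails the opening test, and $d(x,y)\le d(x,o)+d(y,o)$, so

$$3f>\sum_{y\in A}\big(p(x)-2d(x,y)\big)\ge |A|\big(p(x)-2d(x,o)\big)-2D_A .$$

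Averaging over $x\in A$ gives $\sum_{x\in A}p(x)\le 3f+4D_A$. Summing over clusters,

$$\sum_{x\in X}p(x)\le 3f|O|+4D. \tag{3}$$

*The balls are few.* For each $o\in O$, mark a ball $b$ with $d_b(o)=p(o)$. For every $x$ in the cluster of $o$, this marked ball satisfies

$$d_b(x)\le p(o)+d(x,o)\le p(x)+2d(x,O).$$

Assign each $x\in X$ to one ball attaining $p(x)$. Removing an unmarked ball raises only the prices of the points $x$ assigned to it, each by at most $2d(x,O)$. Summed over all unmarked balls, these increases are at most $2D$. No ball can be closed, so each unmarked ball contributes more than $f$ to this sum. At most $|O|$ balls are marked, and hence

$$f|B|\le f|O|+2D. \tag{4}$$

Adding (3) to twice (4) gives $\Phi\le 5f|O|+8D\le 8\,\mathrm{opt}(X)$. $\square$

*Proof of Theorem 2.1.*

*Approximation.* We claim that $\Phi\le 8\,\mathrm{opt}(X)$ after every update. Initially both sides are $0$. If the claim holds before an update, then $\Phi-8\,\mathrm{opt}(X)\le 8f$ after Step 1, by Lemma 2.2. Step 2 either makes eight moves or runs out of moves, and in both cases Lemma 2.3 restores the claim. By (2),

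$$C(X^t,S^t)\le 16\,\mathrm{opt}(X^t)\le 16\cdot C(X^t,OPT^t).$$

*Recourse.* A point leaves $S$ only when it is deleted or when a ball it hosts is closed. So at most $9$ points leave per update. As $S^0=\emptyset$, the total number of entries into $S$ exceeds the number of departures by $|S^n|\le n$. The total recourse is therefore at most $9n+10n=19n$.

*Time.* After each update, $2f|B|\le 8\,\mathrm{opt}(X)\le 8f|X|$. An update creates at most nine balls, so $|B|=O(n^*)$ throughout.

We store two tables: $d(x,y)$ for $x,y\in X$, and $d_b(x)$ for $b\in B$, $x\in X$. Each row and each column is kept sorted in a balanced search tree, whose nodes record the size and the sum of their subtree. By Lemma 2.2, a stored entry never changes. Adding or removing a point or a ball adds or removes $O(n^*)$ entries, and so takes time $O(n^*\log n^*)$. The trees support everything else we need:

- The new host of $b$ is given by the smallest entry $d_b(\cdot)$. The price of $x$ is the smallest entry $d_b(x)$ over all $b$. Each is found in time $O(\log n^*)$.
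- The sum in the opening test for $x$ equals $k\,p(x)-2\sigma$, where $k$ and $\sigma$ are the number and the sum of the entries $d(x,\cdot)$ below $p(x)/2$. This takes time $O(\log n^*)$ per point.
- For the closing test, each $x$ adds the gap between its two smallest entries $d_b(x)$ to a counter of one ball attaining $p(x)$. The gap is $\infty$ if there is only one ball. Each counter then equals the increase in total price caused by removing its ball.

Thus Step 1, each of the at most eight rounds of Step 2, and listing the hosts all take time $O(n^*\log n^*)$. $\square$

The guarantees hold for every update sequence, and so also against an adaptive adversary. The algorithm does not need to know $n$, $n^*$ or the aspect ratio, and it never computes $\mathrm{opt}$. As in [6], the recourse bound is amortized: one deleted point may have hosted many balls.

## References

[1] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 2004.

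[2] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility location in sublinear time. *ICALP*, 2005.

[3] S. Bhattacharya, M. Costa, N. Garg, S. Lattanzi, and N. Parotsidis. Fully dynamic $k$-clustering with fast update time and small recourse. *FOCS*, 2024. arXiv:2408.01325.

[4] S. Bhattacharya, G. Goranci, S. H.-C. Jiang, Y. Qian, and Y. Zhang. Dynamic facility location in high dimensional Euclidean spaces. *ICML*, 2024.

[5] S. Bhattacharya, S. Lattanzi, and N. Parotsidis. Efficient and stable fully dynamic facility location. *NeurIPS*, 2022. arXiv:2210.13880.

[6] V. Cohen-Addad, N. Hjuler, N. Parotsidis, D. Saulpic, and C. Schwiegelshohn. Fully dynamic consistent facility location. *NeurIPS*, 2019, with supplementary material.

[7] C. Fan. Dynamic $k$-median with worst-case update time and recourse. arXiv:2611.17296, 2026.

[8] Z. Friggstad and P. Wu. Facility location with customer incompatibilities. arXiv:2611.00604, 2026.

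[9] X. Guo, J. Kulkarni, S. Li, and J. Xian. The power of recourse: Better algorithms for facility location in online and dynamic models. arXiv:2002.10658, 2020.

[10] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[11] M. R. Korupolu, C. G. Plaxton, and R. Rajaraman. Analysis of a local search heuristic for facility location problems. *J. Algorithms*, 2000.

[12] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.

[14] A. Meyerson. Online facility location. *FOCS*, 2001.
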